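# Finite-Sample Dominance of the Spatial Sign Covariance Matrix over All Affine Equivariant Shape Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elmerraji, Spall and Díaz showed that the spatial sign covariance matrix (SSCM) has asymptotically smaller Frobenius risk than Tyler's M-estimator (TME) when the sample size $n$ is proportional to the dimension $p$ and the spectrum is bounded. They left open the comparison with maximum likelihood. We prove a finite-sample theorem covering both. Let $r$ be the effective rank of the shape matrix. For Gaussian scale mixtures with $p<n\le r(r-6)/2$, the SSCM has strictly smaller risk than *every* affine equivariant shape estimator, including trace-normalized maximum likelihood estimators. The leading constant $1/2$ is optimal, even against TME alone. We also determine the risk gap to TME whenever $r\to\infty$ and $\limsup p/n<1$. For bounded spectra, dominance persists until $n$ is of order $p^2$, and we locate the crossover.

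## I. INTRODUCTION

Heavy-tailed data need not have a covariance matrix, but their dependence can often be summarized by a shape matrix. We work in the model of [1],

$$X_i=\sqrt{W_i}\,G_i,\qquad i=1,\dots,n. \tag{1}$$

Here the $G_i$ are i.i.d. $N_p(0,\Sigma)$, the $W_i$ are positive random variables, and the target $\Sigma$ is positive definite with trace $p$. We write $X$ and $G$ for the $n\times p$ matrices with rows $X_i^\top$ and $G_i^\top$. Throughout, $n>p\ge2$.

Two estimators do not depend on the $W_i$. TME is the almost surely unique positive definite solution [2], [3] of

$$\hat\Sigma_{\rm TME}=\frac pn\sum_{i=1}^n\frac{X_iX_i^\top}{X_i^\top\hat\Sigma_{\rm TME}^{-1}X_i},\qquad \operatorname{tr}\hat\Sigma_{\rm TME}=p, \tag{2}$$

and the SSCM [4] is

$$\hat\Sigma_{\rm SSCM}=\frac pn\sum_{i=1}^n\frac{X_iX_i^\top}{\|X_i\|^2}. \tag{3}$$

In fixed dimension the SSCM is inconsistent, and even its consistency-corrected version is less efficient than TME [5]. Elmerraji, Spall and Díaz [1, Theorem 2] found that the ranking reverses in high dimension. They assume that $p/n\to c\in(0,1)$, that the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, and that their empirical distribution converges to a law with second moment $\beta_2$. Then

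$$\mathbb E\|\hat\Sigma_{\rm TME}-\Sigma\|_F^2-\mathbb E\|\hat\Sigma_{\rm SSCM}-\Sigma\|_F^2\longrightarrow 2c\beta_2+\frac{2c}{1-c}. \tag{4}$$

Their proof rests on central limit theorems for linear spectral statistics. They also compare the SSCM with exactly unbiased estimators, and they identify dominance over maximum likelihood estimators (MLEs), which may be biased, as an open problem.

Other work studies the two estimators separately. The mean of the SSCM has an integral representation [6] and an expansion for bounded spectra [7], and its relative bias vanishes under a sphericity condition [8]. TME is close to the Gaussian sample covariance matrix [9]–[11] and satisfies error bounds of optimal order [12], [13]. Such bounds cannot decide the comparison, because the two risks in (4) agree to leading order.

**Main contribution.** We strengthen (4) in three ways.

1. Dominance holds at finite $n$ and $p$, with an explicit margin, over all affine equivariant shape estimators (Theorem 2). This answers the question of [1] for MLEs of scatter rescaled to trace $p$.
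2. The spectral and proportionality assumptions are replaced by the single condition $2n\le r(r-6)$, where $r=p/\|\Sigma\|_{\rm op}$. Its leading constant is sharp (Corollary 2).
3. We find the risk gap on both sides of the crossover. We also show that the term $2c/(1-c)$ in (4) is incurred by every distribution-free equivariant estimator (Theorem 3).

The method combines Gaussian integration by parts, in the manner of Stein and Haff [14], with an information inequality for biased estimators, in the manner of Hodges and Lehmann [15]. The new ingredient is an exact formula for the bias of an equivariant estimator in terms of its own entrywise risks.

## II. PRELIMINARIES AND ASSUMPTIONS

Write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and

$$\operatorname{Risk}(\hat\Sigma)=\mathbb E\|\hat\Sigma-\Sigma\|_F^2,\qquad \operatorname{Gap}(\hat\Sigma)=\operatorname{Risk}(\hat\Sigma)-\operatorname{Risk}(\hat\Sigma_{\rm SSCM}).$$

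Almost surely, any $p$ rows of $X$ are linearly independent. Estimators need only be defined on such samples.

**Definition 1 (Equivariant Shape Estimators).** A measurable, positive semidefinite estimator $\hat\Sigma$ of trace $p$ is *affine equivariant* if, for every invertible $A$,

$$\hat\Sigma(XA^\top)=\frac{p\,A\hat\Sigma(X)A^\top}{\operatorname{tr}(A\hat\Sigma(X)A^\top)}.$$

It is *distribution-free* if it is also unchanged when the rows of $X$ are multiplied by arbitrary positive scalars.

TME is distribution-free. The larger class contains the trace-normalized M-, S- and minimum covariance determinant estimators. It also contains the MLE for any elliptical working model, correctly specified or not. By MLE we mean the maximizer of the likelihood over positive definite scatter matrices, rescaled to trace $p$. On samples where this is not uniquely defined, any equivariant rule may be substituted.

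**Assumption 1 (Gaussian scale mixtures).** The vector $(W_1,\dots,W_n)$ is independent of $G$.

The $W_i$ may depend on one another, and they need no moments or density. For a distribution-free estimator we may set $W_i=1$, so every result below holds for it without Assumption 1.

The proofs are simpler at trace one. Put $\Lambda=\Sigma/p$, with eigenvalues $\lambda_1,\dots,\lambda_p$, and take coordinates in which $\Lambda$ is diagonal. Define

$$\ell=\max_j\lambda_j=1/r,\qquad s_k=\operatorname{tr}\Lambda^k,\qquad v=1+s_2-4s_3+2s_2^2 .$$

We repeatedly use

$$1/n<1/p\le s_2\le\ell,\qquad s_2^2\le s_3\le\ell s_2 . \tag{5}$$

For an estimator $\hat\Sigma$, let $T=\hat\Sigma/p$ and $R(T)=\mathbb E\|T-\Lambda\|_F^2=\operatorname{Risk}(\hat\Sigma)/p^2$. The latent sample covariance matrix and its normalized versions are

$$S=\frac{G^\top G}{np},\qquad \hat\Lambda=\frac S{\operatorname{tr}S},\qquad \hat\Sigma_{\rm SCM}=p\hat\Lambda .$$

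Finally, $\beta_{2,p}=\operatorname{tr}(\Sigma^2)/p$. Unless stated otherwise, $K$ and the constants in $O(\cdot)$ are universal.

Two auxiliary propositions are needed for Theorem 3, but not for Theorems 1 and 2. They are proved in the Supplement. Let $Q$ be uniformly distributed on the $n\times p$ matrices with orthonormal columns, and set

$$\omega(\hat\Sigma)=\mathbb E\|\hat\Sigma(Q)-I\|_F^2 .$$

**Proposition 1 (Excess Risk over the Latent Sample Covariance).** *If $\hat\Sigma$ is distribution-free and $r\ge360$, then*

$$\operatorname{Risk}(\hat\Sigma)=\operatorname{Risk}(\hat\Sigma_{\rm SCM})+\big(1+O(r^{-1/2})\big)\,\omega(\hat\Sigma)+O(p^2e^{-n/16}).$$

**Proposition 2 (Cost of Being Distribution-Free).**

*a) For all $n>p$, every distribution-free estimator satisfies $\omega(\hat\Sigma)\ge(1-K/p)\,\dfrac{2p}{n-p}$.*

*b) If $p\to\infty$ and $\limsup p/n<1$, then $\omega(\hat\Sigma_{\rm TME})=(1+o(1))\,\dfrac{2p}{n-p}$.*

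## III. MAIN RESULTS

Under Assumption 1, an affine equivariant estimator has the form

$$T=\frac{\Lambda^{1/2}V\Lambda^{1/2}}{\operatorname{tr}(\Lambda V)}, \tag{6}$$

with $V=\hat\Sigma(X\Lambda^{-1/2})$. The matrix $V$ is *isotropic*: it is positive semidefinite, it has trace $p$, and $OVO^\top$ has the law of $V$ for every orthogonal $O$. This representation was used in [1] to bound the bias of TME. We first show that it yields an identity.

For any square matrix $A$, the derivative at $t=0$ of $e^{tA}Te^{tA^\top}/\operatorname{tr}(e^{tA}Te^{tA^\top})$ is

$$\partial_AT=AT+TA^\top-2\operatorname{tr}(AT)\,T .$$

**Lemma 1 (Exact Bias).** *Let $T$ be given by (6) with $V$ isotropic. Put $\Delta=T-\Lambda$ and $\rho_{jk}=\mathbb E\Delta_{jk}^2$. For every deterministic symmetric $C$,*

$$\mathbb E\langle\Delta,C\rangle=-\sum_{j,k}(\lambda_j-\lambda_k)(C_{jj}-C_{kk})\,\rho_{jk}. \tag{7}$$

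*Proof.* Invariance under coordinate sign changes shows that $\mathbb E\Delta$ is diagonal. For $j\ne k$, let $A=\lambda_je_je_k^\top-\lambda_ke_ke_j^\top$. Then $\Lambda^{-1/2}A\Lambda^{1/2}$ is antisymmetric. The action of $e^{tA}$ on $T$ therefore rotates $V$ and preserves the law of $T$. Hence

$$0=\mathbb E(\partial_AT)_{jk}=\lambda_j\mathbb ET_{kk}-\lambda_k\mathbb ET_{jj}-2(\lambda_j-\lambda_k)\rho_{jk}.$$

The last expression also vanishes for $k=j$. Summing over $k$ and using $\operatorname{tr}T=\operatorname{tr}\Lambda=1$ gives

$$\mathbb E\Delta_{jj}=-2\sum_k(\lambda_j-\lambda_k)\rho_{jk}.$$

Multiply by $C_{jj}$, sum over $j$, and symmetrize in $(j,k)$. ∎

**Lemma 2 (Integration by Parts).** *Under Assumption 1, let $pT$ be affine equivariant. For every smooth real function $F$ and every square matrix $C$,*

$$n\,\mathbb E\big[F(T)\operatorname{tr}(C(S-\Lambda))\big]=\mathbb E\big[dF_T(\partial_{\Lambda C}T)\big]. \tag{8}$$

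*Proof.* Condition on the $W_i$, put $A=\Lambda C$, and replace each $G_i$ by $e^{tA}G_i$. We differentiate $\mathbb EF(T)$ at $t=0$ in two ways.

Equivariance gives the right side of (8). Differentiating the Gaussian density gives the left side, because the score is

$$\sum_iG_i^\top\Sigma^{-1}AG_i-n\operatorname{tr}A=n\operatorname{tr}(C(S-\Lambda)).$$

Both differentiations under the expectation are valid because $T$ ranges over a compact set. The estimator itself need not be smooth. ∎

These two identities determine the best equivariant risk on Gaussian data, up to a change of $O(1/r)$ in the sample size.

**Theorem 1 (Risk Bound for Equivariant Estimators).** *Under Assumption 1, for every $\Sigma$ and every affine equivariant $\hat\Sigma$,*

$$\operatorname{Risk}(\hat\Sigma)\ge\frac{p^2v}{n+4/r}.$$

*If $n>10/r$, then also*

$$\operatorname{Risk}(\hat\Sigma_{\rm SCM})\le\frac{p^2v}{n-10/r}.$$

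The proof is in the Appendix.

We turn to the SSCM. Let $\Gamma=\mathbb ET_{\rm SSCM}$, $g=\operatorname{tr}\Gamma^2$ and $b=\|\Gamma-\Lambda\|_F$. The matrix $T_{\rm SSCM}$ is an average of i.i.d. rank-one projections, so, as in [1],

$$R(T_{\rm SSCM})=\frac{1-g}n+b^2. \tag{9}$$

**Lemma 3 (Uniform Bias Control for the SSCM).** *If $r\ge6$, then*

*a) $s_2-4s_3+b^2\le g\le s_2$ and $b^2\le4\ell^2s_2$;*

*b) $b=2\,(1+O(\ell))\,\|\Lambda^2-s_2\Lambda\|_F$.*

*Proof.* By [6, Proposition 3], $\Gamma$ is diagonal with entries

$$\gamma_j=\lambda_j\int_0^\infty\frac{\phi(t)}{1+2\lambda_jt}\,dt,\qquad \phi(t)=\prod_k(1+2\lambda_kt)^{-1/2}.$$

Consider finitely many numbers $\mu_i\in[0,\ell]$ with sum $m$. Concavity of the logarithm gives

$$e^{-mt}\le\prod_i(1+2\mu_it)^{-1/2}\le(1+2\ell t)^{-m/(2\ell)}.$$

Thus, for every positive integer $q$ with $m>2q\ell$,

$$m^{-q}\le\int_0^\infty\frac{t^{q-1}}{(q-1)!}\prod_i(1+2\mu_it)^{-1/2}\,dt\le\prod_{i=1}^q(m-2i\ell)^{-1}. \tag{10}$$

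Apply this with $q=1$ to the eigenvalues together with two extra copies of $\lambda_j$. The result is

$$1+2\lambda_j-2\ell\le\lambda_j/\gamma_j\le1+2\lambda_j .$$

Hence $|\gamma_j-\lambda_j|\le2\ell\gamma_j$ and $\gamma_j-\lambda_j\ge-2\lambda_j^2$. It follows that $b^2\le4\ell^2g$ and

$$g=s_2+2\sum_j\lambda_j(\gamma_j-\lambda_j)+b^2\ge s_2-4s_3+b^2 .$$

Next, put

$$\kappa_{jk}=\int_0^\infty\frac{t\,\phi(t)}{(1+2\lambda_jt)(1+2\lambda_kt)}\,dt .$$

Since $\Gamma$ and $\Lambda$ have trace one,

$$\gamma_j-\lambda_j=\sum_k(\gamma_j\lambda_k-\lambda_j\gamma_k)=-2\sum_k\lambda_j\lambda_k(\lambda_j-\lambda_k)\kappa_{jk}. \tag{11}$$

Multiply by $\gamma_j+\lambda_j$, sum over $j$, and symmetrize. The integral formula shows that the $\gamma_j$ are ordered like the $\lambda_j$, so we obtain $g-s_2\le0$. This proves (a).

For (b), let $d=\|\Lambda^2-s_2\Lambda\|_F$ and $\sigma=\sum_k\lambda_k|\lambda_k-s_2|$. We have $\sum_k\lambda_k(\lambda_k-s_2)=0$, and at most $1/s_2$ eigenvalues exceed $s_2$. By Cauchy–Schwarz,

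$$\sigma=2\sum_{\lambda_k>s_2}\lambda_k(\lambda_k-s_2)\le2d/\sqrt{s_2}.$$

Taking $q=2$ in (10) gives $\kappa_{jk}=1+O(\ell)$. Therefore (11) yields

$$|\gamma_j-\lambda_j+2\lambda_j(\lambda_j-s_2)|\le K\ell\,\lambda_j\big(|\lambda_j-s_2|+\sigma\big).$$

As a vector indexed by $j$, the right side has Euclidean norm at most $3K\ell d$. ∎

We can now prove the main result.

**Theorem 2 (Finite-Sample Dominance over All Affine Equivariant Estimators).** *Let $n>p$ and $r=p/\|\Sigma\|_{\rm op}\ge6$. Let $\hat\Sigma$ be affine equivariant. Suppose that Assumption 1 holds or that $\hat\Sigma$ is distribution-free. Then*

$$\operatorname{Gap}(\hat\Sigma)\ge\frac{2\operatorname{tr}(\Sigma^2)}n\left(1-\frac6r-\frac{2(n-1)}{r^2}\right).$$

*In particular, the SSCM has strictly smaller risk than $\hat\Sigma$ whenever $2n\le r(r-6)$.*

*Proof.* By (5), $v\le1+s_2$ and $1/n\le s_2$. Theorem 1 and $4\ell\le2$ then give

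$$nR(T)\ge v-\frac{4\ell v}n\ge v-4\ell s_2(1+s_2)\ge1+s_2-4s_3-4\ell s_2 .$$

By (9) and Lemma 3(a),

$$nR(T_{\rm SSCM})\le1-s_2+4s_3+4(n-1)\ell^2s_2 .$$

Subtract, use $s_3\le\ell s_2$, and multiply by $p^2/n$. ∎

Assumption 1 cannot simply be dropped for the full class. If $\Sigma=I$ and $W_i=\|G_i\|^{-2}$, the trace-normalized sample covariance matrix of $X$ equals the SSCM.

**Corollary 1 (Dominance over Maximum Likelihood).** *Under Assumption 1, let $p/n\to c\in(0,1]$ and $\|\Sigma\|_{\rm op}=o(\sqrt p)$. Every sequence of affine equivariant estimators, and in particular every sequence of MLEs, satisfies*

$$\liminf\operatorname{Gap}(\hat\Sigma)\ge2c\,\liminf\beta_{2,p}\ge2c .$$

*Proof.* The hypotheses give $r\to\infty$ and $n/r^2\to0$. Apply Theorem 2. ∎

To describe the gap beyond this range, define

$$\mathcal V=\frac{2\operatorname{tr}(\Sigma^2)}n,\qquad \mathcal D=\frac{2p}{n-p},\qquad \mathcal B=\frac4{p^2}\,\|\Sigma^2-\beta_{2,p}\Sigma\|_F^2 .$$

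To leading order, these are the variance saved by the SSCM, the cost of being distribution-free, and the squared bias of the SSCM.

**Theorem 3 (Sharp Risk Gap).** *Let $n>p$ and $r\ge360$.*

*a) Under Assumption 1, every affine equivariant estimator satisfies*

$$\operatorname{Gap}(\hat\Sigma)\ge\mathcal V-\mathcal B-K(\mathcal V+\mathcal B)/r .$$

*Moreover, $|\operatorname{Gap}(\hat\Sigma_{\rm SCM})-(\mathcal V-\mathcal B)|\le K(\mathcal V+\mathcal B)/r$.*

*b) Every distribution-free estimator satisfies*

$$\operatorname{Gap}(\hat\Sigma)\ge\mathcal V+\mathcal D-\mathcal B-K(\mathcal V+\mathcal D+\mathcal B)/\sqrt r .$$

*c) Along any sequence with $r\to\infty$ and $\limsup p/n<1$,*

$$\operatorname{Gap}(\hat\Sigma_{\rm TME})=\mathcal V+\mathcal D-\mathcal B+o(\mathcal V+\mathcal D+\mathcal B).$$

*Proof.* By (5), both bounds in Theorem 1 equal $p^2(1+s_2+O(\ell s_2))/n$. By (9) and Lemma 3,

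$$\operatorname{Risk}(\hat\Sigma_{\rm SSCM})=\frac{p^2}n\big(1-s_2+O(\ell s_2)\big)+(1+O(\ell))\,\mathcal B .$$

Since $\mathcal V=2p^2s_2/n$, this proves (a).

Parts (b) and (c) follow from the second statement of (a) and Propositions 1 and 2. The remainder $p^2e^{-n/16}$ is $O(\ell\mathcal V)$, because $\ell\mathcal V\ge2p^2/n^3$. ∎

**Corollary 2 (Sharp Thresholds).**

*a) If $\limsup p/n<1$ and $\|\Sigma\|_{\rm op}=o(p/\sqrt n)$, then $\operatorname{Gap}(\hat\Sigma_{\rm TME})\sim\mathcal V+\mathcal D$. This contains (4).*

*b) Suppose that $p\to\infty$, that $\|\Sigma\|_{\rm op}$ is bounded, and that the spectral distribution of $\Sigma$ converges to $H$. Put $\beta_2=\int x^2\,dH$ and $\nu=\int x^2(x-\beta_2)^2\,dH$. If $n/p^2\to\theta\in(0,\infty)$, then*

$$p\operatorname{Gap}(\hat\Sigma_{\rm TME})\to\frac{2(\beta_2+1)}\theta-4\nu .$$

*For $\nu>0$, the ranking therefore reverses at $\theta=(\beta_2+1)/(2\nu)$.*

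*c) For every $\theta>1/2$ and all large $p$, there is a shape matrix with $n=2p=\theta r^2$ at which TME has strictly smaller risk than the SSCM.*

*Proof.* Since $|\lambda_j-s_2|\le\ell$, we have $\mathcal B/\mathcal V\le2n/r^2$. This gives (a).

In (b), $p\mathcal V\to2\beta_2/\theta$, $p\mathcal D\to2/\theta$ and $p\mathcal B\to4\nu$.

For (c), give $\Lambda$ exactly $k=\lfloor p^{1/4}\rfloor$ eigenvalues equal to $\ell=\sqrt{\theta/n}$, and let the others be equal to one another. Then $s_2\sim k\ell^2=o(\ell)$. Hence $\mathcal V\sim k\theta/2\to\infty$, $\mathcal D=2$, and

$$\mathcal B\ge4p^2k\ell^2(\ell-s_2)^2\sim2\theta\,\mathcal V .$$

By Theorem 3(c), the gap is eventually negative. ∎

## IV. COMPARISON WITH SIMULATION RESULTS

We ran no new simulations, but the tables in the Supplement of [1] provide a check on Theorem 3(c). Take their scenario with $p/n=0.1$, in which one fifth of the eigenvalues are eight times the others. Here $\beta_{2,p}\approx2.361$ and $\nu\approx2.626$. The table shows $\operatorname{Gap}(\hat\Sigma_{\rm TME})/p$.

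| $p$ | Simulated in [1] | Predicted by (4) | $(\mathcal V+\mathcal D-\mathcal B)/p$ |
|---|---|---|---|
| 25 | 0.0093 | 0.0278 | 0.0110 |
| 50 | 0.00969 | 0.01389 | 0.00969 |
| 100 | 0.00581 | 0.00694 | 0.00589 |
| 1000 | 0.000683 | 0.000694 | 0.000684 |

The simulated values carry Monte Carlo error. The term $\mathcal B$ accounts for most of their departure from (4).

## V. CONCLUSION

For Gaussian scale mixtures, the SSCM outperforms every affine equivariant shape estimator at all sample sizes between $p$ and roughly $r^2/2$. The constant $1/2$ cannot be increased. Since TME attains the bound in Theorem 3(b), no other distribution-free equivariant estimator can reduce its disadvantage to leading order.

The results do not cover estimators outside Definition 1. These include shrinkage estimators, unnormalized scatter estimators, and likelihood maximizers that impose the trace constraint while treating the scale as known. As in [1], the location is assumed known.

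## APPENDIX: PROOF OF THEOREM 1

We compute the covariance of $T$ with a linear statistic, deduce the lower bound, and then treat the sample covariance matrix.

*Step 1: a covariance identity.* Let

$$Y=S-(\operatorname{tr}S)\Lambda=(S-\Lambda)-(\operatorname{tr}S-1)\Lambda .$$

Then $\mathbb EY=0$. For $x\sim N(0,\Lambda)$ we have $\mathbb E\|x\|^4=1+2s_2$ and $\mathbb E[\|x\|^2x^\top\Lambda x]=s_2+2s_3$. Hence

$$n\,\mathbb E\|Y\|_F^2=(1+2s_2)(1+s_2)-2(s_2+2s_3)=v .$$

Write $R=R(T)=\sum_{j,k}\rho_{jk}$ and

$$m_1=\mathbb E\operatorname{tr}(\Lambda\Delta),\quad m_2=\mathbb E\operatorname{tr}(\Lambda^2\Delta),\quad \eta=\mathbb E\operatorname{tr}(\Lambda\Delta^2),\quad \zeta=\mathbb E[\operatorname{tr}(\Lambda\Delta)^2].$$

Put $\sigma_{jk}=\lambda_j+\lambda_k$ and $d_{jk}=|\lambda_j-\lambda_k|$. Lemma 1 and the symmetry of $\Delta$ give

$$m_1=-\sum d_{jk}^2\rho_{jk},\qquad m_2=-\sum d_{jk}^2\sigma_{jk}\rho_{jk},\qquad 2\eta=\sum\sigma_{jk}\rho_{jk}. \tag{12}$$

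Apply (8) with $F(T)=T_{jk}$ and $C=e_je_k^\top$. The integrand on the right is $\lambda_j(1+\mathbf 1_{j=k})T_{kk}-2\lambda_jT_{jk}^2$. Summing over $j,k$ gives

$$\begin{aligned}
n\,\mathbb E\langle T,S-\Lambda\rangle&=1+\mathbb E\operatorname{tr}(\Lambda T)-2\,\mathbb E\operatorname{tr}(\Lambda T^2)\\
&=1+s_2-2s_3+m_1-4m_2-2\eta .
\end{aligned}$$

With $F(T)=\operatorname{tr}(\Lambda T)$ and $C=I$, (8) gives

$$\begin{aligned}
n\,\mathbb E[\operatorname{tr}(\Lambda T)(\operatorname{tr}S-1)]&=2\,\mathbb E\operatorname{tr}(\Lambda^2T)-2\,\mathbb E[\operatorname{tr}(\Lambda T)^2]\\
&=2s_3-2s_2^2+2m_2-4s_2m_1-2\zeta .
\end{aligned}$$

Subtracting and using $\mathbb EY=0$,

$$\begin{aligned}
n\,\mathbb E\langle\Delta,Y\rangle&=v+(1+4s_2)m_1-6m_2-2\eta+2\zeta\\
&=v+2\zeta-\sum_{j,k}\big[\sigma_{jk}+d_{jk}^2(1+4s_2-6\sigma_{jk})\big]\rho_{jk}.
\end{aligned} \tag{13}$$

*Step 2: the lower bound.* We claim that each bracket in (13) is at most $2\ell$. Drop the indices and let $x=\max(\lambda_j,\lambda_k)$. Then $\sigma=2x-d\ge x$. Since $s_2\le\ell$,

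$$1+4s_2-6\sigma\le1+4(\ell-x).$$

If $x<\ell$, then $x+\ell\le1$, so $d\le x\le1/2$. In all cases, therefore, $4d^2(\ell-x)\le\ell-x$. The bracket is thus at most $2x-d+d^2+(\ell-x)\le2\ell$, as claimed.

Since $\zeta\ge0$, it follows that

$$v-2\ell R\le n\,\mathbb E\langle\Delta,Y\rangle\le\frac n2\big(R+\mathbb E\|Y\|_F^2\big)=\frac{nR+v}2 .$$

This rearranges to $(n+4\ell)R\ge v$.

*Step 3: the upper bound.* Take $W_i=1$ and $T=\hat\Lambda$, so that $Y=(\operatorname{tr}S)\Delta$. Apply (8) with $F(T)=\|T-\Lambda\|_F^2$ and $C=I$:

$$n\,\mathbb E[(\operatorname{tr}S-1)\|\Delta\|_F^2]=4m_2+4\eta-4s_2m_1-4\zeta-4\,\mathbb E[\operatorname{tr}(\Lambda T)\|\Delta\|_F^2].$$

Subtract this from (13) and use (12):

$$nR=v+6\zeta+4\,\mathbb E[\operatorname{tr}(\Lambda T)\|\Delta\|_F^2]-\sum_{j,k}\big[3\sigma_{jk}+d_{jk}^2(1+8s_2-10\sigma_{jk})\big]\rho_{jk}.$$

The brackets in the sum are nonnegative. This is clear for $j=k$. For $j\ne k$ we have $2s_2\ge\sigma^2+d^2$ and $d\le\sigma\le1$, so

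$$d^2(10\sigma-1-8s_2)\le d^2(10\sigma-4\sigma^2-1-4d^2)\le d^2(5-4d^2)\le3d\le3\sigma .$$

Finally, $\zeta\le s_2R\le\ell R$ and $\operatorname{tr}(\Lambda T)\le\ell$. Hence $nR\le v+10\ell R$. ∎

# Supplement

## S1. PROOF OF PROPOSITION 1

**Lemma 4 (First-Order Risk).** *If $T$ is given by (6), with $V$ isotropic and $\ell\le1/20$, then*

$$\mathbb E\|T-\Lambda\|_F^2=(1+O(\sqrt\ell))\,p^{-2}\,\mathbb E\|V-I\|_F^2 .$$

*Proof.* By conditioning on the eigenvalues, we may assume $\Omega:=V-I=O\Omega_0O^\top$, with $O$ Haar orthogonal and $\Omega_0$ deterministic, diagonal and traceless. Put

$$\tau=\|\Omega_0\|_F^2/p^2,\qquad L=\Lambda^{1/2}\Omega\Lambda^{1/2},\qquad u=\operatorname{tr}L .$$

Then

$$T-\Lambda=L-\frac u{1+u}(L+\Lambda). \tag{S1}$$

Let $z\sim N(0,I)$ and $o=z/\|z\|$. Each $\Omega_{jj}$ has the law of $o^\top\Omega_0o$. Also $\mathbb E(z^\top\Omega_0z)^2=2\|\Omega_0\|_F^2$ and $\mathbb E(z^\top\Omega_0z)^4\le60\|\Omega_0\|_F^4$. Using the independence of $o$ and $\|z\|$, and $\sum_{j,k}\Omega_{jk}^2=p^2\tau$, we get

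$$\mathbb E\Omega_{11}^2=\frac{2p\,\tau}{p+2},\qquad \mathbb E\Omega_{12}^2=\frac{p^2\tau}{(p-1)(p+2)},\qquad \mathbb E\Omega_{jk}^4\le60\tau^2 .$$

For $j\ne k$, the last bound follows by polarization with the vectors $(e_j\pm e_k)/\sqrt2$.

Both $\|L\|_F^2=\sum\lambda_j\lambda_k\Omega_{jk}^2$ and $u=\sum\lambda_j\Omega_{jj}$ are convex combinations. Hence

$$\mathbb E\|L\|_F^2=(1+O(\ell))\tau,\qquad \mathbb E\|L\|_F^4\le60\tau^2,\qquad \mathbb Eu^4\le60\tau^2 .$$

The spectral decomposition of $V$ writes $1+u$ as a convex combination of variables distributed as $p\,o^\top\Lambda o=\mathbb E[z^\top\Lambda z\mid o]$. By Jensen's inequality, $\mathbb Ef(1+u)\le\mathbb Ef(z^\top\Lambda z)$ for convex $f$. Therefore

$$\|u\|_{L^8}\le\Big\|\sum_j\lambda_j(z_j^2-1)\Big\|_{L^8}=O(\sqrt{s_2}),\qquad \mathbb E(1+u)^{-8}\le\int_0^\infty\frac{t^7}{7!}\phi(t)\,dt=O(1),$$

where the last step is (10).

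By Hölder's inequality, the last term of (S1) has $L^2$ norm at most

$$\|(1+u)^{-1}\|_{L^8}\Big(\|u\|_{L^8}\,(\mathbb E\|L\|_F^4)^{1/4}+\sqrt{s_2}\,\|u\|_{L^4}\Big)=O(\sqrt{\ell\tau}).$$

The triangle inequality completes the proof. ∎

Now write $G=Q(G^\top G)^{1/2}$. The law of $G$ is invariant under left multiplication by orthogonal matrices, so $Q$ is uniform and independent of $S$. Consequently $M=\hat\Sigma(Q)$ is isotropic and independent of $S$, and

$$T=\frac{\hat\Lambda^{1/2}M\hat\Lambda^{1/2}}{\operatorname{tr}(\hat\Lambda M)} .$$

Conditionally on $S$, Lemmas 1 and 4 therefore apply with $\hat\Lambda$ in place of $\Lambda$.

We bound $\hat\ell=\|\hat\Lambda\|_{\rm op}$ using two standard facts.

- The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ [16, Theorem II.13].
- For $a_i\ge0$ and independent standard normal $z_i$, $\mathbb P\big(\sum a_i(z_i^2-1)\le-2\|a\|_2\sqrt t\big)\le e^{-t}$ [17, Lemma 1].

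Outside an event of probability $O(e^{-n/16})$, these give $\|S\|_{\rm op}\le9\ell$ and $\operatorname{tr}S\ge1/2$. Then $\hat\ell\le18\ell\le1/20$. Since $\|T-\hat\Lambda\|_F^2\le2$ and $\omega\le p^2$, Lemma 4 yields

$$\mathbb E\|T-\hat\Lambda\|_F^2=(1+O(\sqrt\ell))\,\omega/p^2+O(e^{-n/16}). \tag{S2}$$

Lemma 1, applied in an eigenbasis of $\hat\Lambda$ with $C=\hat\Lambda-\Lambda$, gives

$$\big|\mathbb E[\langle T-\hat\Lambda,\hat\Lambda-\Lambda\rangle\mid S]\big|\le2\hat\ell\;\mathbb E[\|T-\hat\Lambda\|_F^2\mid S].$$

The expectation of the right side is $O(\ell\omega/p^2+e^{-n/16})$. Expanding $\|(T-\hat\Lambda)+(\hat\Lambda-\Lambda)\|_F^2$ proves the proposition. ∎

## S2. PROOF OF PROPOSITION 2

Since $\omega$ does not involve $\Sigma$, take $\Sigma=I$. Keep $Q$ and $M$ as above, and write $c=p/n$ and $m=n-p$. Let $q_i^\top$ be the rows of $Q$, and put

$$P=QQ^\top,\qquad h_i=P_{ii},\qquad \delta_i=h_i-c .$$

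Then $\sum_i\delta_i=0$ and $h_i\sim\mathrm{Beta}(p/2,m/2)$. In particular,

$$\sum_i\mathbb Eh_i^2=\frac{p(p+2)}{n+2},\qquad w:=\mathbb E\|\delta\|_2^2=\frac{2pm}{n(n+2)} .$$

### A. Lower bound for distribution-free estimators

Let $D_i$ denote the derivative at $t=0$ when $G_i$ is replaced by $e^tG_i$. Let $F$ be a bounded function of $Q$ with $D_iF$ bounded. Differentiating the Gaussian density and using $\mathbb E[\|G_i\|^2\mid Q]=nh_i$ gives

$$\mathbb ED_iF=\mathbb E[(\|G_i\|^2-p)F]=n\,\mathbb E[\delta_iF]. \tag{S3}$$

We correlate $M-I$ with $N=\sum_i\delta_iq_iq_i^\top$. With $U=G^\top G$ and $y_i=U^{-1}G_i$, put

$$f_i=q_i^\top Mq_i=\frac{p\;y_i^\top\hat\Sigma(G)\,y_i}{\operatorname{tr}(U^{-1}\hat\Sigma(G))}\in[0,p].$$

Rescaling $G_i$ leaves $\hat\Sigma(G)$ unchanged, while $D_iU^{-1}=-2y_iy_i^\top$ and $D_iy_i=(1-2h_i)y_i$. Since $P_{jk}=G_j^\top U^{-1}G_k$, we obtain

$$D_if_i=(2-4h_i)f_i+\frac2pf_i^2,\qquad D_iP_{jk}=(\mathbf 1_{i=j}+\mathbf 1_{i=k})P_{jk}-2P_{ij}P_{ik}. \tag{S4}$$

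In particular,

$$D_i(f_i-h_i)=(2-4h_i)(f_i-h_i)-2h_i^2+\frac2pf_i^2 .$$

Note that $\sum_i(f_i-h_i)=0$ and $\sum_ih_i(f_i-h_i)=\langle M-I,N\rangle$. Summing (S3) with $F=f_i-h_i$ gives

$$(n+4)\,\mathbb E\langle M-I,N\rangle=-2\sum_i\mathbb Eh_i^2+\frac2p\sum_i\mathbb Ef_i^2 .$$

The numbers $f_i-h_i$ are the diagonal entries of $Q(M-I)Q^\top$, so $\sum f_i^2\le2\sum h_i^2+2\|M-I\|_F^2$. Let $N_0=N-(\operatorname{tr}N)I/p$. Since $M-I$ is traceless,

$$-(n+4)\,\mathbb E\langle M-I,N_0\rangle\ge\frac{2(p^2-4)}{n+2}-\frac{4\omega}p. \tag{S5}$$

To bound $N_0$, put $F_i=q_i^\top Nq_i=\sum_j\delta_jP_{ij}^2$. By (S4),

$$D_iF_i=2h_i^3-2\sum_jP_{ij}^4+(2-4h_i)F_i+2\delta_ih_i^2 .$$

We have $\sum_iF_i=\operatorname{tr}N=\|\delta\|_2^2$ and $\sum_i\delta_iF_i=\|N\|_F^2$. Sum (S3) over $i$, discard the terms $-2P_{ij}^4$ with $j\ne i$, and insert the beta moments:

$$\begin{aligned}
(n+4)\,\mathbb E\|N\|_F^2&\le2n\,\mathbb E[h_1^3(1-h_1)]+2n\,\mathbb E[\delta_1h_1^2]+(2-4c)w\\
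&=w\left[\frac{n(p+2)(p+4)}{(n+4)(n+6)}+\frac{4(p+2)}{n+4}+2-4c\right].
\end{aligned}$$

By Jensen's inequality,

$$\frac{n+4}p\,\mathbb E(\operatorname{tr}N)^2\ge\frac{n+4}p\,w^2\ge2(1-c)w .$$

Subtracting gives $(n+4)^2\,\mathbb E\|N_0\|_F^2\le w(p+2)(p+8)$. Cauchy–Schwarz in (S5) now yields

$$\frac{2(p^2-4)}{n+2}-\frac{4\omega}p\le\sqrt{\omega\,w\,(p+2)(p+8)} .$$

We may assume that $p$ is large and that $\omega\le2p/m$, since otherwise (a) is trivial. Then $4\omega/p\le8/m\le8(p+3)/(n+2)$. The left side is therefore $(1-O(1/p))\,2p^2/(n+2)$. Squaring and substituting $w$ gives $\omega\ge(1-O(1/p))\,2p/m$, which is (a).

For (b), only the upper bound remains. By passing to subsequences, we may assume that $c$ converges, either to a point of $(0,1)$ or to $0$.

### B. Upper bound for TME in the proportional regime

We perturb the equations for Tyler's weights, an approach used in [10], [11]. Constants in this subsection may depend on $\lim c$.

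By concentration on $SO(n)$ [18, Theorem 5.17], a function of $P$ that is $L$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2\exp(-nt^2/(KL^2))$.

Let $J=(P_{ij}^2)_{i,j}$ and fix a small $\epsilon>0$. We claim that, outside an event of probability exponentially small in $n$,

$$\|\delta\|_\infty\le\epsilon,\qquad \big|\|\delta\|_2^2-2c(1-c)\big|\le\epsilon,\qquad \|J-\mathbb EJ\|_{\rm op}\le\epsilon. \tag{S6}$$

The first two bounds hold because $\delta_i$ and $\|\delta\|_2$ are 1-Lipschitz and $w=2c(1-c)+o(1)$.

For the third, put $\bar J=J-\mathbb EJ$. It suffices to show $|x^\top\bar Jx|\le\epsilon/2$ on a $1/4$-net of the unit sphere with at most $9^n$ points. Split $x=x'+x''$, where $x'$ retains the entries of magnitude at most $\theta$. Then

$$x^\top\bar Jx=x'^\top\bar J(x+x'')+x''^\top\bar Jx'' .$$

For any vectors $a,a'$, the function $a^\top Ja'=\operatorname{tr}(\operatorname{diag}(a)P\operatorname{diag}(a')P)$ is $2\|a\|_\infty\|a'\|_2$-Lipschitz. The first term is thus centered and $4\theta$-Lipschitz. For $\theta=\theta(\epsilon)$ small, a union bound makes its magnitude at most $\epsilon/4$ on the whole net. The second term has magnitude at most $\theta^{-2}\max_{i,j}|\bar J_{ij}|$. Each $J_{ij}$ is 2-Lipschitz, so this is also at most $\epsilon/4$ with the required probability. This proves (S6).

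Work on the event (S6). For $a\perp\mathbf 1$ with $\|a\|_4\le1/2$, define

$$\Omega_a=Q^\top\operatorname{diag}(a)Q,\qquad \Psi_i(a)=(1+a_i)\,q_i^\top(I+\Omega_a)^{-1}q_i-c .$$

Then $\Psi(a)\perp\mathbf 1$. If $\Psi(a)=0$, then $I+\Omega_a$ solves the fixed-point equation in (2) for the sample $Q$, so it is proportional to $M$.

Expanding the inverse gives

$$\Psi_i(a)=\delta_i+h_ia_i-(Ja)_i-a_i(Ja)_i+(1+a_i)\,q_i^\top\Omega_a^2(I+\Omega_a)^{-1}q_i .$$

We use three observations.

- The matrix $J$ is symmetric and entrywise nonnegative, with row sums at most one. Hence $\|Ja\|_4\le\|a\|_4$.
- Compression does not increase the Schatten 4-norm. Hence $\|\Omega_a^2\|_F\le\|a\|_4^2$.
- On $\mathbf 1^\perp$, the matrix $\mathbb EJ$ acts as the scalar $\mathbb Eh_1^2-\mathbb EP_{12}^2=c^2+O(1/n)$.

For large $n$, they imply

$$\|\Psi(a)-\delta-c(1-c)a\|_2\le3\epsilon\|a\|_2+4\|a\|_4^2 .$$

Let $a^0=-\delta/(c(1-c))$. By (S6), $\|a^0\|_2=O(1)$ and $\|a^0\|_4^2=O(\epsilon)$. On the Euclidean ball of radius $\sqrt\epsilon$ about $a^0$ in $\mathbf 1^\perp$, the map

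$$a\mapsto a-\frac{\Psi(a)}{c(1-c)}$$

therefore takes values within $O(\epsilon)$ of $a^0$. For small $\epsilon$, Brouwer's theorem provides a zero $a$ of $\Psi$ with $\|a-a^0\|_2=O(\epsilon)$.

For this zero,

$$\|\Omega_a\|_F^2=a^\top Ja=\frac{2c}{1-c}+O(\epsilon),\qquad \operatorname{tr}\Omega_a=a^\top\delta=O(1).$$

Normalizing the trace gives $\|M-I\|_F\le(1+O(1/p))\|\Omega_a\|_F$. Off the event (S6), use $\|M-I\|_F^2\le p^2$. Taking expectations, and then letting $\epsilon\downarrow0$, proves (b) in this case.

### C. Upper bound for TME when $p/n\to0$

Write $V=\hat\Sigma_{\rm TME}$, $B=\hat\Sigma_{\rm SSCM}$, $\bar S=G^\top G/n$ and $u_i=G_i/\|G_i\|$. By (S2), it suffices to prove

$$\mathbb E\|V-\hat\Sigma_{\rm SCM}\|_F^2\le(2+o(1))\,c. \tag{S7}$$

Since $\bar S-B=n^{-1}\sum_i(\|G_i\|^2-p)u_iu_i^\top$, we have $\mathbb E\|\bar S-B\|_F^2=2c$. Since $\operatorname{tr}\bar S$ is independent of $\hat\Sigma_{\rm SCM}$, Theorem 1 gives

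$$\mathbb E\|\bar S-\hat\Sigma_{\rm SCM}\|_F^2=\frac2{np}\,\mathbb E\|\hat\Sigma_{\rm SCM}\|_F^2=O(1/n)=o(c).$$

On symmetric matrices with the Frobenius norm, define $\mathcal L(C)=(\langle C,u_iu_i^\top-I/p\rangle)_{i\le n}$. Fix $\epsilon\in(0,1/16)$. Let $\mathcal E$ be the event that $V$ and $\bar S$ have spectra in $[1/2,2]$ and that $c\|\mathcal L\|_{\rm op}^2\le\epsilon$. We check that $\mathbb P(\mathcal E^c)=o(1/(np))$.

- For $\bar S$, this follows from the singular value bound quoted in S1.
- For $V$, we use [13, Theorem 1.1]. At $\Sigma=I$, it states that if $t$ is below a universal constant and $n\ge Kp/t^2$, then $\|I-V^{-1}\|_{\rm op}\le t$ with probability at least $1-e^{-nt^2/K}$.
- The operator $\mathcal L^*\mathcal L$ is a sum of independent positive semidefinite operators of norm at most one, in dimension at most $p^2$. Its mean has norm $\mu=2n/(p(p+2))$. The matrix Chernoff bound [19, Theorem 1.1] gives $\mathbb P(\|\mathcal L\|_{\rm op}^2\ge t)\le p^2(e\mu/t)^t$ for $t\ge\mu$. At $t=\epsilon/c$, this is at most $p^2(2e/(\epsilon p))^{\epsilon/c}=o(c/p^2)$.

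The event $\mathcal E^c$ therefore contributes $o(c)$ to (S7).

On $\mathcal E$, set

$$x_i=u_i^\top V^{-1}u_i,\qquad \bar x_i=u_i^\top\bar S^{-1}u_i,\qquad a_i=1/x_i-1 .$$

Taking traces in (2) gives $\sum_ia_i=0$, so $V-B=c\,\mathcal L^*a$. Let $\Pi$ be the projection onto $\mathbf 1^\perp$. Since $|a_i-a_j|\le4|x_i-x_j|$ and $\|V^{-1}-\bar S^{-1}\|_F\le4\|V-\bar S\|_F$,

$$\|a\|_2\le4\|\Pi x\|_2\le4\|\bar x-\mathbf 1\|_2+16\|\mathcal L\|_{\rm op}\|V-\bar S\|_F .$$

Consequently,

$$(1-16\epsilon)\|V-\bar S\|_F\le\|\bar S-B\|_F+4\sqrt{c\epsilon}\,\|\bar x-\mathbf 1\|_2 . \tag{S8}$$

Let $U_i=\sum_{j\ne i}G_jG_j^\top$. The Sherman–Morrison formula gives

$$\frac n{\bar x_i}=\|G_i\|^2+\frac1{u_i^\top U_i^{-1}u_i}.$$

Given $G_i$, the second term is $\chi^2_{n-p}$. Hence $n/\bar x_i\sim\chi_n^2$. On $\mathcal E$ we have $|\bar x_i-1|\le2|1/\bar x_i-1|$, so $\mathbb E[\|\bar x-\mathbf 1\|_2^2;\mathcal E]\le8$.

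Taking $L^2$ norms in (S8) gives

$$\mathbb E[\|V-\bar S\|_F^2;\mathcal E]\le2c\left(\frac{1+8\sqrt\epsilon}{1-16\epsilon}\right)^2 .$$

Combine this with the bound on $\bar S-\hat\Sigma_{\rm SCM}$ and let $\epsilon\downarrow0$. This proves (S7), and with it the proposition. ∎
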